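# The proximal point algorithm in complete CAT(−1) spaces: a sharp condition for orbits to merge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kajimura and Kimura proved that the proximal point algorithm in a complete CAT(−1) space is Δ-convergent if the step sizes are not summable and the convex function has a minimizer. For the same algorithm, we replace their estimate of the function values by the exact worst-case bound, and we obtain convergence in the metric when there is no minimizer. If the slope of the function is bounded away from zero, the distance from the iterates to a geodesic ray tends to zero. Otherwise, for bounded step sizes, the distance between any two orbits tends to zero provided that $\sum_j(r_j/j)^2=\infty$. Here $r_j$ is the distance from a base point to the set where the function is within $e^{-j}$ of its infimum. This growth condition is sharp already in the hyperbolic plane.

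*Keywords:* CAT(−1) space; proximal point algorithm; resolvent; convex function; boundary at infinity.
*2020 MSC:* 52A41, 47H09, 53C23, 90C25.

## 1. Introduction

The proximal point algorithm minimizes a convex function by applying its resolvents one after another. Its classical convergence theorems assume that a minimizer exists. We show that negative curvature gives strong information on the orbits when this assumption fails.

Let $f$ be a proper lower semicontinuous convex function on a complete CAT(0) space $X$. The classical resolvent $J_\lambda x$ is the minimizer of $f+d(\cdot,x)^2/\lambda$. Bačák [2] proved that $x_{n+1}=J_{\lambda_n}x_n$ is Δ-convergent to a minimizer if one exists and $\sum_n\lambda_n=\infty$. On a complete CAT(−1) space, Kajimura and Kimura [9] introduced the single-valued resolvent
$$R_\lambda x=\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1\lambda\varphi(d(y,x))\Big\},\qquad \varphi(t)=\tanh t\,\sinh t.$$
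Their convergence theorem is our starting point.

**Theorem 1.1** (Kajimura and Kimura [10]). *Let $X$ be a complete CAT(−1) space and $f\colon X\to\left]-\infty,\infty\right]$ a proper lower semicontinuous convex function with a minimizer $u$. Let $\lambda_n>0$, $\sum_n\lambda_n=\infty$ and $x_{n+1}=R_{\lambda_n}x_n$. Then $\{x_n\}$ is Δ-convergent to a minimizer of $f$, and*
$$f(x_{n+1})-f(u)\le\frac{2(\cosh d(u,x_1)-1)}{\lambda_1+\dots+\lambda_n}.$$

For functions without minimizers, the closest results require the infimum $s(f)$ of the slope of $f$ to be positive. By the theorem of Karlsson and Margulis [11], an orbit of a nonexpansive mapping of a complete CAT(0) space that escapes at a linear rate stays within distance $o(n)$ of a ray. Caprace and Lytchak [5] deduced that gradient curves of a Lipschitz convex function with $s(f)>0$ converge to a boundary point. Hirai and Sakabe [8] treated gradient flow and gradient descent on Hadamard manifolds under the same slope condition. For negative curvature the following is known.

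**Theorem 1.2** (Ohta [14]). *Let $X$ be a proper geodesic Gromov hyperbolic space and $f$ a Lipschitz convex function with negative asymptotic slope along some ray. Then the classical proximal point algorithm with a sufficiently large constant step size converges to the endpoint of that ray.*

When $s(f)=0$, even the directions of an orbit may fail to converge in the Euclidean plane; see Petrunin's example [5, Example 4.4] and Ryu [15].

In this paper we keep the space, the algorithm and the step size condition of Theorem 1.1, and we do not assume that a minimizer exists. Our main result, Theorem 4.4, concerns the case $s(f)=0$. Let $r_j$ be the distance from a base point to $\{f\le\inf f+e^{-j}\}$. If the step sizes are bounded and
$$\sum_{j=1}^\infty\Big(\frac{r_j}{j}\Big)^2=\infty,$$
then **any two orbits satisfy $d(x_n,y_n)\to0$.** The series diverges if $f$ is unbounded below, and also if $f-\inf f\ge\exp(-Kr^2\log r)$ on all large balls of radius $r$ about the base point. Theorem 4.5 shows that the series condition is the exact threshold in terms of the growth of $r_j$. The conclusion fails in the Euclidean plane, and we know of no earlier result of this kind even in the hyperbolic plane.

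We also treat the other cases. If $s(f)>0$, the distance from the orbit to a ray tends to zero, rather than being $o(n)$, and the step sizes need not be bounded. We determine the best possible bound on the function values for every sequence of step sizes. A tool of independent interest is that $R_\lambda$ is nonexpansive; in [9, 10] it is shown to be vicinal and, when $f$ has a minimizer, quasi-nonexpansive. None of these results needs local compactness of $X$ or continuity of $f$.

Section 2 collects the geometric facts we use. Section 3 contains the estimates for the resolvent. Section 4 contains the convergence theorems and the examples showing their sharpness.

## 2. Preliminaries

Throughout, $X$ is a complete CAT(−1) space with a base point $o$, and $f\colon X\to\left]-\infty,\infty\right]$ is proper, lower semicontinuous and convex. We refer to [3, 4] for the facts recalled in this section.

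Let $r=d(x,y)$, and let $z\in[x,y]$ satisfy $d(x,z)=\theta r$. For all $v\in X$,
$$\cosh d(v,z)\sinh r\le\cosh d(v,x)\sinh((1-\theta)r)+\cosh d(v,y)\sinh(\theta r),\tag{1}$$
$$d(v,z)^2\le(1-\theta)d(v,x)^2+\theta d(v,y)^2-\theta(1-\theta)r^2.\tag{2}$$

A bounded sequence is Δ-convergent to $x$ if $x$ minimizes $\limsup_i d(x_{n_i},\cdot)$ for each subsequence $\{x_{n_i}\}$. Every bounded sequence has a Δ-convergent subsequence, and $f$ is lower semicontinuous along Δ-convergent sequences. Hence $f$ has a minimizer whenever it has a bounded minimizing sequence.

The boundary $\partial X$ consists of the classes of asymptotic rays, and each point of $X$ is joined to each $\xi\in\partial X$ by exactly one ray. A sequence $\{v_n\}$ converges to $\xi$ if $d(o,v_n)\to\infty$ and the unit speed geodesics from $o$ to $v_n$ converge pointwise to the ray from $o$ to $\xi$. This notion does not depend on $o$.

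The *height function* of a ray $\gamma$ is $h(x)=\lim_{r\to\infty}(r-d(x,\gamma(r)))$, the negative of its Busemann function. It is 1-Lipschitz. If $\sigma$ is the ray from $x$ asymptotic to $\gamma$, then
$$h(\sigma(r))=h(x)+r,\qquad \lim_{r\to\infty}\big(d(y,\sigma(r))-r\big)=h(x)-h(y).\tag{3}$$

For $x\in\operatorname{dom}f$, the *slope* $|\partial f|(x)$ is the least $c\in[0,\infty]$ such that $f(x)-f(v)\le c\,d(x,v)$ for all $v\ne x$. We put
$$s(f)=\inf_{x\in\operatorname{dom}f}|\partial f|(x),\qquad r_j(f)=d\big(o,\{f\le\inf f+e^{-j}\}\big),$$
with $r_j(f)=\infty$ if $\inf f=-\infty$. The convergence of $\sum_j(r_j(f)/j)^2$ does not depend on $o$.

On $\mathbb H^2$ we use Fermi coordinates: $(w,p)$ denotes the point $(\cosh p\cosh w,\cosh p\sinh w,\sinh p)$ of the hyperboloid. Then
$$\cosh d\big((w,p),(w',q)\big)=\cosh p\cosh q\cosh(w-w')-\sinh p\sinh q.$$

**Lemma 2.1.** *Let $x,x',y',y\in X$ and $D=d(x',y')>0$. There are $a,b,p,q\in\mathbb R$ such that*
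$$\cosh d(x,x')=\cosh p\cosh a,\qquad \cosh d(y,y')=\cosh q\cosh b,\tag{4}$$
$$\cosh d(x,y')\le\cosh p\cosh(D+a),\qquad\cosh d(y,x')\le\cosh q\cosh(D+b),\tag{5}$$
$$\cosh d(x,y)=\cosh p\cosh q\cosh(D+a+b)-\sinh p\sinh q.\tag{6}$$
*If $D$ stays in a compact subset of $\left]0,\infty\right[$ and $\eta=d(x,x')+d(y,y')\to0$, then*
$$d(x,y)=D+a+b+\frac{(p^2+q^2)\cosh D-2pq}{2\sinh D}+O\big(\eta(p^2+q^2)\big),\tag{7}$$
$$d(x,y')^2-D^2-d(x,x')^2\le2Da+(D\coth D-1)p^2+O(\eta^3).\tag{8}$$
*The analogue of (8) holds for $d(y,x')$, with $b,q$ in place of $a,p$.*

*Proof.* By the four-point condition [4, Proposition II.1.11], there are $\bar x,\bar x',\bar y',\bar y\in\mathbb H^2$ forming a quadrilateral with the same four side lengths as $x,x',y',y$ and with diagonals at least as long. Choose coordinates so that $\bar x'=(0,0)$ and $\bar y'=(D,0)$, and write $\bar x=(-a,p)$ and $\bar y=(D+b,q)$. This gives (4)–(6).

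By (4), $|a|,|b|,|p|,|q|\le\eta$. By (6),
$$\cosh d(x,y)-\cosh(D+a+b)=\tfrac12(p^2+q^2)\cosh D-pq+O\big(\eta(p^2+q^2)\big),$$
which gives (7). In the same way (5) gives $d(x,y')\le D+a+\frac12p^2\coth D+O(\eta^3)$. Squaring and using $d(x,x')^2=a^2+p^2+O(\eta^4)$, we obtain (8). □

**Lemma 2.2** (Hardy's inequality and its dual [7]). *If $\{\delta_i\}$ is square summable, then so are $\{k^{-1}\sum_{i\le k}\delta_i\}_k$ and $\{\sum_{i\ge k}\delta_i/i\}_k$.*

## 3. Properties of the resolvents

We have $\varphi(t)=\cosh t-1/\cosh t$ and $\varphi'(t)=(1+\cosh^{-2}t)\sinh t$. Since $\varphi''(t)=\varphi(t)+2\cosh^{-3}t>0$, the function $\varphi'$ is an increasing bijection of $\left[0,\infty\right[$. We denote its inverse by $\psi$. We also put $\chi(t)=t/\varphi'(t)$ and $\chi(0)=1/2$. The function $\chi$ is even and real analytic, and $0<\chi\le1$.

The first inequality below is essentially [10, Theorem 3.1].

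**Lemma 3.1.** *Let $x'=R_\lambda x$, $t=d(x,x')$, $v\in\operatorname{dom}f$ and $r=d(x',v)$. Then*
$$\lambda\,\frac{f(x')-f(v)}{r}\le\Big(1+\frac1{\cosh^2t}\Big)\frac{\cosh d(x,v)-\cosh t\cosh r}{\sinh r}\quad\text{if } r>0,\tag{9}$$
$$2\lambda\chi(t)\big(f(x')-f(v)\big)\le d(x,v)^2-r^2-t^2.\tag{10}$$

*Proof.* We may assume $r>0$. Let $z\in[x',v]$ satisfy $d(x',z)=\theta r$. Convexity of $f$ and minimality of $x'$ give
$$\lambda\theta\big(f(x')-f(v)\big)\le\varphi(d(x,z))-\varphi(t).$$
Bound $d(x,z)$ by (1), divide by $\theta$ and let $\theta\downarrow0$. As a function of $\cosh t$, $\varphi$ has derivative $1+\cosh^{-2}t$, so we obtain (9). As a function of $t^2$, it has derivative $1/(2\chi(t))$, so using (2) instead gives (10). □

**Theorem 3.2.** *For every $\lambda>0$, the resolvent $R_\lambda$ is nonexpansive. Moreover, for each compact set $I\subset\left]0,\infty\right[$ there are $K,\eta_0>0$, depending only on $I$, such that*
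$$\big|\chi(d(x,R_\lambda x))-\chi(d(y,R_\lambda y))\big|\le K\big(d(x,y)-d(R_\lambda x,R_\lambda y)\big)\tag{11}$$
*whenever $d(R_\lambda x,R_\lambda y)\in I$ and $d(x,R_\lambda x)+d(y,R_\lambda y)\le\eta_0$.*

*Proof.* Put $x'=R_\lambda x$ and $y'=R_\lambda y$. We may assume $D=d(x',y')>0$. Take $a,b,p,q$ from Lemma 2.1, and put $P=\log\cosh p$, $Q=\log\cosh q$ and
$$G(a,P)=e^P\sinh a+e^{-P}\frac{\sinh a}{\cosh^2a}.$$
By (9), (4) and (5), $\lambda(f(x')-f(y'))/D\le G(a,P)$ and $\lambda(f(y')-f(x'))/D\le G(b,Q)$. Since $G$ is odd in its first variable,
$$G(-b,Q)\le G(a,P).\tag{12}$$
For $a,P\ge0$ we have $\partial_PG\ge0$ and
$$\partial_aG-\partial_PG=e^{P-a}+e^{-P}\,\frac{1+e^{-a}\sinh a}{\cosh^3a}>0.$$
Thus $|\partial_PG|<\partial_aG$ on $\mathbb R\times\left[0,\infty\right[$. If $-b-a>|P-Q|$, then $G$ would increase strictly along the segment from $(a,P)$ to $(-b,Q)$, contrary to (12). Hence $a+b\ge-|P-Q|$.

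If $a+b\ge0$, then (6) gives $\cosh d(x,y)\ge\cosh D+\cosh(p-q)-1\ge\cosh D$. Otherwise $|a+b|\le|P-Q|$. The numbers $A_\pm=e^{P+Q\pm(a+b)}-1$ are then nonnegative, and
$$A_+A_-\ge e^{2P+2Q}+1-2e^{P+Q}\cosh(P-Q)=\sinh^2p\,\sinh^2q.$$
Therefore
$$\cosh d(x,y)-\cosh D=\tfrac12\big(A_+e^D+A_-e^{-D}\big)-\sinh p\sinh q\ge0.$$
This proves that $R_\lambda$ is nonexpansive.

Now let $D\in I$ and $\eta=d(x,x')+d(y,y')\to0$. At the origin, $\partial_aG=2$ and $\partial_PG=0$. The segment argument therefore improves to $a+b\ge-o(1)|P-Q|$, and hence
$$|a+b|\le a+b+o(1)(p^2+q^2).$$
The quadratic form in (7) is positive definite, uniformly for $D\in I$. So for small $\eta$,
$$|a+b|+p^2+q^2\le K_1\big(d(x,y)-D\big).$$
By (4), $|\cosh d(x,x')-\cosh d(y,y')|\le K_2(|a+b|+p^2+q^2)$. Near $t=0$, the even analytic function $\chi(t)$ is a Lipschitz function of $\cosh t$, and (11) follows. □

The next lemma lets us compute resolvents in examples.

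**Lemma 3.3.** *Let $g\le f$ be an $\varepsilon$-Lipschitz function. If $d(x,y)=\psi(\lambda\varepsilon)$ and $f(y)=g(x)-\varepsilon d(x,y)$, then $R_\lambda x=y$.*

*Proof.* For $v\in X$ and $t=d(x,v)$, we have $f(v)+\varphi(t)/\lambda\ge g(x)-\varepsilon t+\varphi(t)/\lambda$. The right side is least at $t=\psi(\lambda\varepsilon)$, and equality holds for $v=y$. □

From now on, $\lambda_n>0$ and $\sum_n\lambda_n=\infty$. An *orbit* is a sequence with $x_1\in X$ and $x_{n+1}=R_{\lambda_n}x_n$. We attach to it the numbers
$$t_n=d(x_n,x_{n+1}),\qquad c_n=\frac{\varphi'(t_n)}{\lambda_n},\qquad\mu_n=\lambda_n\chi(t_n),\qquad T_n=\sum_{k<n}\mu_k.$$
Since $t_n=\mu_nc_n$, one may regard $c_n$ as a speed and $T_n$ as the elapsed time. The following lemma adapts familiar properties of the classical algorithm and of gradient flows; compare [6, 8].

**Lemma 3.4.** *Every orbit has the following properties:*

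(i) *$c_nt_n\le f(x_n)-f(x_{n+1})$, $|\partial f|(x_{n+1})\le c_n$ and $c_{n+1}\le c_n$;*

(ii) *if $m<n$, $\tau=T_n-T_m$ and $v\in\operatorname{dom}f$, then*
$$d(x_m,v)^2-d(x_n,v)^2\ge2\tau\big(f(x_n)-f(v)\big)+c_{n-1}^2\tau^2,\tag{13}$$
$$c_{n-1}\tau\le d(x_m,x_n)\le c_m\tau;\tag{14}$$

(iii) *$T_n\to\infty$, $f(x_n)\to\inf f$ and $c_n\to s(f)$. If $s(f)>0$, then $\inf f=-\infty$.*

*Proof.* (i) The first inequality is (10) with $v=x_n$, and is trivial if $f(x_n)=\infty$. The second follows from (10) and $d(x,v)\le t+r$. Together they give $c_{n+1}t_{n+1}\le c_nt_{n+1}$. This proves the third, because $t_{n+1}=0$ implies $c_{n+1}=0$.

(ii) For $m\le k<n$, part (i) gives $f(x_{k+1})-f(x_n)\ge c_{n-1}^2\sum_{k<i<n}\mu_i$ and $t_k\ge c_{n-1}\mu_k$. Summing (10) over $k$ and using
$$\sum_{m\le k<n}\Big(\mu_k^2+2\mu_k\sum_{k<i<n}\mu_i\Big)=\tau^2,$$
we obtain (13). The lower bound in (14) is the case $v=x_n$, and the upper bound follows from $t_k\le c_m\mu_k$.

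(iii) If $\sum\mu_n<\infty$, then $t_n\le c_1\mu_n\to0$, so $\mu_n/\lambda_n\to1/2$. This contradicts $\sum\lambda_n=\infty$. Thus $T_n\to\infty$, and (13) gives $f(x_n)\to\inf f$.

By (i), $c=\lim c_n\ge s(f)$. Suppose that $c>0$. Then $S_n=\sum_{k=2}^nt_k\to\infty$ and $f(x_{n+1})\le f(x_2)-cS_n\to-\infty$. For every $z$ of finite slope we also have
$$f(x_{n+1})\ge f(z)-|\partial f|(z)\big(d(z,x_2)+S_n\big).$$
Hence $c\le|\partial f|(z)$, and so $c=s(f)$. □

## 4. The proximal point algorithm

Recall the standing assumptions: $X$ is a complete CAT(−1) space, $f$ is proper, lower semicontinuous and convex, and $\sum_n\lambda_n=\infty$.

We first sharpen Theorem 1.1. The extremal function below is also extremal for the classical algorithm in Euclidean space [16].

**Theorem 4.1.** (i) *For every orbit, every $u\in\operatorname{dom}f$ and every $n$,*
$$f(x_{n+1})-f(u)\le\max_{c\ge0}\ c\Big(d(x_1,u)-\sum_{k=1}^n\psi(c\lambda_k)\Big).\tag{15}$$
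*For any given $X$, $x_1$, $u$ and $\lambda_1,\dots,\lambda_n$, equality holds when $f$ is a suitable multiple of $d(\cdot,u)$.*

(ii) *If $f$ has a minimizer, the mapping that sends $x_1$ to the Δ-limit of its orbit is a nonexpansive retraction onto $\operatorname{argmin}_Xf$.*

*Proof.* (i) We may assume $f(x_{n+1})>f(u)$. Put $\rho_k=d(x_k,u)$, and put $\kappa_k=(f(x_k)-f(u))/\rho_k>0$ for $2\le k\le n+1$. By Lemma 3.4(i), $\kappa_{k+1}\le c_k$. Hence for $2\le k\le n$,
$$\kappa_k\rho_k\ge\kappa_{k+1}\rho_{k+1}+c_kt_k\ge\kappa_{k+1}(\rho_{k+1}+t_k)\ge\kappa_{k+1}\rho_k.$$
So every $\kappa_k$ is at least $c:=\kappa_{n+1}$.

Let $1\le k\le n$ and $\theta=\rho_k-\rho_{k+1}$. By (10) and the triangle inequality, $0<\theta\le t_k$. Therefore
$$\cosh\rho_k\le\cosh\rho_{k+1}\cosh t_k+\sinh\rho_{k+1}\sinh\theta,$$
and (9) gives $c\lambda_k\le(1+\cosh^{-2}t_k)\sinh\theta\le\varphi'(\theta)$. Thus $\rho_k-\rho_{k+1}\ge\psi(c\lambda_k)$. Summing over $k$ and using $f(x_{n+1})-f(u)=c\rho_{n+1}$ proves (15).

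Now let $c$ attain the maximum in (15), so that $\sum_k\psi(c\lambda_k)\le d(x_1,u)$, and take $f=c\,d(\cdot,u)$. By Lemma 3.3, the orbit moves along $[x_1,u]$ with steps $\psi(c\lambda_k)$, and equality holds.

(ii) Let $x,y$ be the Δ-limits of two orbits $\{x_n\},\{y_n\}$. They are minimizers by Theorem 1.1, so by (10) their distances to each orbit converge. From (2) and the definition of a Δ-limit, the limits of $d(x_n,y)^2-d(x_n,x)^2$ and $d(y_n,x)^2-d(y_n,y)^2$ are both at least $d(x,y)^2$. By the CAT(0) quadrilateral inequality [3], the sum of these two expressions is at most $2d(x_n,y_n)d(x,y)$. Theorem 3.2 now gives $d(x,y)\le d(x_1,y_1)$. Finally, minimizers are fixed by every resolvent. □

Since (15) is attained, it is never weaker than the estimate in Theorem 1.1. For $\lambda_k=\lambda$ and fixed $d(x_1,u)>0$, its right side is asymptotic to $d(x_1,u)^2/(2\lambda n)$.

We turn to functions without minimizers. The next statement is a preliminary step. It rests on the known behavior of nested convex sets in hyperbolic spaces; compare [12, Proposition 23].

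**Lemma 4.2.** *If $f$ has no minimizer, there is $\xi_f\in\partial X$ to which every minimizing sequence converges. In particular, every orbit converges to $\xi_f$.*

*Proof.* For $\alpha>\inf f$, put $\rho=d(o,\{f\le\alpha\})$. There is no bounded minimizing sequence, so $\rho\to\infty$ as $\alpha\downarrow\inf f$.

Let $\rho>0$ and $f(v),f(v')\le\alpha$. Then $[v,v']$ has distance at least $\rho$ from $o$. The side $[\bar v,\bar v']$ of a comparison triangle in $\mathbb H^2$ therefore lies in a half-plane at distance at least $\rho$ from $\bar o$. Such a half-plane is seen from $\bar o$ under an angle of at most $2\arcsin(1/\cosh\rho)$. So for $r\le\rho$, the points of $[o,v]$ and $[o,v']$ at distance $r$ from $o$ are at most $2\sinh r\,\arcsin(1/\cosh\rho)$ apart.

By completeness, the geodesics from $o$ to the terms of a minimizing sequence converge to a ray, and this ray does not depend on the sequence. Orbits are minimizing sequences by Lemma 3.4(iii). □

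Convergence to $\xi_f$ does not control distances in $X$. The next two theorems do.

**Theorem 4.3.** *Suppose that $s=s(f)>0$. Let $\gamma$ be any ray to $\xi_f$, and let $h$ be its height function. Then every orbit satisfies $h(x_n)\to\infty$ and*
$$\lim_{n\to\infty}d\big(x_n,\gamma(h(x_n))\big)=0,\qquad\lim_{n\to\infty}\frac{h(x_{n+1})}{\sum_{k=1}^n\psi(s\lambda_k)}=1.$$

*Proof.* Put $h_n=h(x_n)$ and $\theta_n=h_{n+1}-h_n$. Let $\sigma$ be the ray from $x_{n+1}$ to $\xi_f$. By Lemma 3.4, $f(x_m)\le f(x_{n+1})-s\,d(x_{n+1},x_m)$ for $m>n$. Since $x_m\to\xi_f$, convexity and lower semicontinuity give $f(\sigma(r))\le f(x_{n+1})-sr$. Apply (9) with $v=\sigma(r)$ and let $r\to\infty$. By (3),
$$e^{\theta_n}\ge\cosh t_n+\frac s{c_n}\sinh t_n\ge e^{st_n/c_n},\tag{16}$$
where the last inequality is convexity of the exponential. Thus $st_n/c_n\le\theta_n\le t_n$.

The function $t\varphi''(t)/\varphi'(t)$ has a positive lower bound on $\left]0,\infty\right[$, so $\log\psi(a)$ is a Lipschitz function of $\log a$. Since $t_n=\psi(c_n\lambda_n)$ and $c_n\to s$, it follows that $\theta_n/\psi(s\lambda_n)\to1$. As $\sum_n\psi(s\lambda_n)=\infty$, we obtain $h_n\uparrow\infty$ and the second limit.

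For the first limit, define
$$H(x,y)=2e^{h(x)+h(y)}\cosh d(x,y)-e^{2h(x)}-e^{2h(y)}\ge0.$$
In the upper half-plane this is the squared horizontal distance. Let $\sigma$ now be the ray from $x$ to $\xi_f$. Applying (1) on $[x,\sigma(r')]$ and letting $r'\to\infty$ gives
$$\cosh d(\sigma(r),y)\le e^{-r}\cosh d(x,y)+e^{h(x)-h(y)}\sinh r.$$
This says that $H(\sigma(r),y)\le H(x,y)$, and by symmetry the same holds in the second variable. For two points of equal height $\bar h$, we have $H\ge e^{2\bar h}d^2$. Consequently, for $\bar h\ge\max\{h(x),h(y)\}$, the points of height $\bar h$ on the rays from $x$ and $y$ to $\xi_f$ are at most $e^{-\bar h}\sqrt{H(x,y)}$ apart.

Put $\eta_k=(c_k^2/s^2-1)^{1/2}$, so that $\eta_k\to0$. By (16),
$$H(x_k,x_{k+1})=e^{2h_k}\big(\sinh^2t_k-(e^{\theta_k}-\cosh t_k)^2\big)\le\eta_k^2\big(e^{h_{k+1}}-e^{h_k}\big)^2.$$
For large $n$, compare the rays from $\gamma(0),x_1,\dots,x_n$ at height $h_n$. This gives
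$$d\big(x_n,\gamma(h_n)\big)\le e^{-h_n}\Big(\sqrt{H(\gamma(0),x_1)}+\sum_{k<n}\eta_k\big(e^{h_{k+1}}-e^{h_k}\big)\Big)\to0.\qquad\square$$

We now prove the main theorem.

**Theorem 4.4.** *Let $X$ be a complete CAT(−1) space and $f\colon X\to\left]-\infty,\infty\right]$ a proper lower semicontinuous convex function such that $s(f)=0$ and*
$$\sum_{j=1}^\infty\Big(\frac{r_j(f)}{j}\Big)^2=\infty.\tag{17}$$
*Let $\{\lambda_n\}$ be a bounded sequence of positive numbers with $\sum_n\lambda_n=\infty$. If $x_1,y_1\in X$, $x_{n+1}=R_{\lambda_n}x_n$ and $y_{n+1}=R_{\lambda_n}y_n$, then*
$$\lim_{n\to\infty}d(x_n,y_n)=0.$$

*Proof.* By Theorem 3.2, $D_n=d(x_n,y_n)$ decreases to a limit $\ell$. We assume $\ell>0$ and show that the series in (17) converges.

A tilde marks the quantities attached to $\{y_n\}$. Put
$$C_n=c_n+\tilde c_n,\qquad g_n=f(x_n)-f(y_n)\quad(n\ge2).$$
By (17), $f$ has no minimizer, so Lemma 3.4 gives $C_n>0$ and $C_n\downarrow0$. The sequences $\{\mu_n\}$ and $\{\tilde\mu_n\}$ are bounded. Hence $t_n,\tilde t_n\to0$ and $\tilde\mu_n/\mu_n\to1$. By (11), there is a constant $K$ such that
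$$|\mu_n-\tilde\mu_n|\le K(D_n-D_{n+1})\quad\text{for all large }n.\tag{18}$$
In particular, $T_n-\tilde T_n$ is bounded.

*Step 1. We show that $\liminf_{i,j\to\infty}d(x_i,y_j)\ge\ell$.*

We use the interpolation method of [13] and [1, Chapter 4]. For $i,j\ge2$, let $F$ and $\tilde F$ be the piecewise affine functions with $F(T_i)=f(x_i)$ and $\tilde F(\tilde T_j)=f(y_j)$. Let $E$ be the function with $E(T_i,\tilde T_j)=d(x_i,y_j)^2$ that is affine in each variable on each rectangle of this grid. Define
$$\omega(\alpha)=2\big(F(\alpha)-f(x_{i+1})\big)-c_it_i\qquad(T_i\le\alpha<T_{i+1}),$$
and define $\tilde\omega$ similarly. Taking a convex combination of (10) for $v=y_j$ and $v=y_{j+1}$, we obtain inside each rectangle
$$\partial_\alpha E(\alpha,\beta)\le2\big(\tilde F(\beta)-F(\alpha)\big)+\omega(\alpha).$$
Adding the symmetric inequality gives
$$(\partial_\alpha+\partial_\beta)E(\alpha,\beta)\le\omega(\alpha)+\tilde\omega(\beta).\tag{19}$$

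By Lemma 3.4(i), $|\omega|\le3c_{i-1}t_i$ on $\left[T_i,T_{i+1}\right[$, and
$$0\le\int_{T_i}^{T_{i+1}}\omega=\mu_i\big(f(x_i)-f(x_{i+1})-c_it_i\big)\le\mu_it_i(c_{i-1}-c_i).$$
The last terms are summable, so the improper integral $\int^\infty\omega$ converges. The same holds for $\tilde\omega$. Integrating (19), we find numbers $\epsilon_{ij}$, tending to zero as $i,j\to\infty$, such that
$$E(T_i+r,\tilde T_j+r)\le d(x_i,y_j)^2+\epsilon_{ij}\qquad\text{for all }r\ge0.$$

Fix $i,j$, take $r=T_n-T_i$, and let $n\to\infty$. The left side is a convex combination of $d(x_n,y_k)^2$ and $d(x_n,y_{k+1})^2$ for some $k=k(n)\to\infty$ such that $\tilde T_k-\tilde T_n$ is bounded. Since the speeds tend to zero, (14) shows that $d(y_k,y_n)$ and $d(y_{k+1},y_n)$ tend to zero. Thus $\ell^2\le d(x_i,y_j)^2+\epsilon_{ij}$, as required.

*Step 2. We show that $g_n=o(C_{n-1})$.*

Suppose not. After exchanging the orbits if necessary, there is $\theta>0$ with $g_n\ge\theta C_{n-1}$ for infinitely many $n$. Since $\{\mu_k\}$ is bounded and $C_{n-1}\to0$, for each large such $n$ we can choose $N>n$ so that $\tau=T_N-T_n$ satisfies
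$$\theta/4\le C_{n-1}\tau\le\theta/2.$$
By Lemma 3.4, $f(x_n)-f(x_N)\le c_{n-1}d(x_n,x_N)\le\theta C_{n-1}/2$. Hence $f(x_N)-f(y_n)\ge\theta C_{n-1}/2$. Now (13) gives $d(x_N,y_n)^2\le D_n^2-\theta^2/4$, which contradicts Step 1.

*Step 3. We show that there is $\varepsilon\in\left]0,1\right[$ with the following property. If*
$$n>m\ge1/\varepsilon,\qquad C_{n-1}\ge(1-\varepsilon)C_m,\qquad\delta:=C_m(T_n-T_m)\le\varepsilon,\tag{20}$$
*then $D_m-D_n\ge\varepsilon\delta^2$.*

Otherwise there is a sequence of pairs $m<n$ along which
$$m\to\infty,\qquad C_{n-1}/C_m\to1,\qquad\delta\to0,\qquad D_m-D_n=o(\delta^2).$$
Put $\tau=T_n-T_m$ and $\tilde\tau=\tilde T_n-\tilde T_m$. Then $\tilde\tau/\tau\to1$, and (18) gives $\tau-\tilde\tau=o(\delta^2)$. Both $c_m-c_{n-1}$ and $\tilde c_m-\tilde c_{n-1}$ are $o(C_m)$. So by (14),
$$d(x_m,x_n)=c_{n-1}\tau+o(\delta),\qquad d(y_m,y_n)=\tilde c_{n-1}\tilde\tau+o(\delta).\tag{21}$$
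In particular,
$$d(x_m,x_n)+d(y_m,y_n)=\delta+o(\delta).\tag{22}$$

Apply Lemma 2.1 to $(x,x',y',y)=(x_m,x_n,y_n,y_m)$, with $D=D_n\to\ell$. Define
$$U=2Da+(D\coth D-1)p^2-2\tau g_n,\qquad V=2Db+(D\coth D-1)q^2+2\tilde\tau g_n.$$
Inequality (13) with $v=y_n$, together with (21), gives
$$d(x_m,y_n)^2-D^2-d(x_m,x_n)^2\ge2\tau g_n-o(\delta^2).$$
Comparing with (8), we get $U\ge-o(\delta^2)$. By symmetry, $V\ge-o(\delta^2)$. On the other hand, (7) can be written as
$$2D(D_m-D_n)=U+V+2(\tau-\tilde\tau)g_n+p^2+q^2-\frac{2D}{\sinh D}\,pq+O(\delta^3).$$
Since $g_n\to0$ by Step 2, it follows that
$$U+V+\Big(1-\frac D{\sinh D}\Big)(p^2+q^2)\le o(\delta^2).$$
The coefficient in parentheses tends to $1-\ell/\sinh\ell>0$; this is the gain from negative curvature. Therefore $U$, $V$, $p^2$ and $q^2$ are all $o(\delta^2)$.

By Step 2, $\tau g_n$ and $\tilde\tau g_n$ are $o(\delta)$. The definitions of $U$ and $V$ then show that $a,b=o(\delta)$. By (4), the left side of (22) is $o(\delta)$, a contradiction.

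*Step 4. We show that the series in (17) converges.*

Choose $m_1\ge\max\{2,1/\varepsilon\}$ with $C_{m_1}\sup_k\mu_k\le\varepsilon/2$. Given $m_i$, let $m_{i+1}$ be the largest $n$ such that the pair $(m_i,n)$ satisfies (20). It exists because $n=m_i+1$ is admissible and $T_n\to\infty$. Put $\delta_i=C_{m_i}(T_{m_{i+1}}-T_{m_i})$. By Step 3,
$$\sum_i\delta_i^2\le D_1/\varepsilon<\infty.$$
For large $i$ we have $\delta_i\le\varepsilon/2$, so the pair $(m_i,m_{i+1}+1)$ still satisfies the last condition in (20). By maximality it violates the middle one, that is, $C_{m_{i+1}}<(1-\varepsilon)C_{m_i}$.

By Lemma 3.4, $d(x_{m_i},x_{m_{i+1}})\le\delta_i$, and for $i\ge2$,
$$f(x_{m_i})-f(x_{m_{i+1}})\le c_{m_i-1}\,\delta_i\le\varepsilon\,C_{m_{i-1}}.$$
Since $f(x_n)\to\inf f$, we conclude that $\inf f$ is finite and $f(x_{m_i})-\inf f=O((1-\varepsilon)^i)$. Hence there is an integer $M$ such that $f(x_{m_{Mj}})\le\inf f+e^{-j}$ for all $j\ge1$. Therefore
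$$r_j(f)\le d(o,x_{m_1})+\sum_{i\le Mj}\delta_i.$$
By Lemma 2.2, $\sum_j(r_j(f)/j)^2<\infty$. This contradicts (17), so $\ell=0$. □

The next theorem shows that (17) is sharp. The idea of prescribing a polygonal orbit by a supremum of functions with decreasing slopes comes from Petrunin's Euclidean example [5, Example 4.4].

**Theorem 4.5.** *Let $\{\beta_j\}$ be a nondecreasing positive sequence with $\sum_j(\beta_j/j)^2<\infty$, and let $\{\lambda_n\}$ be a bounded positive sequence with $\sum_n\lambda_n=\infty$. Then there is a nonnegative 1-Lipschitz convex function $f$ on $\mathbb H^2$, without minimizers and with $s(f)=0$, such that $r_j(f)\ge\beta_j$ for all large $j$ and two of its orbits satisfy $\lim_nd(x_n,y_n)>0$.*

*Proof.* Replacing $\beta_j$ by $\beta_j+\log j$, we may assume $\beta_j\to\infty$. Put $L_k=6\sum_{i>k}\beta_{4i}/i^2$. By Lemma 2.2 and the inequality $L_k\ge6\beta_{4k+4}/(k+1)$,
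$$\sum_kL_k^2<\infty,\qquad L_k/2\le L_{k+1}\le L_k,\qquad kL_k\ge3\beta_{4k}.$$

*The polygon.* Use Fermi coordinates with $o=(0,0)$, and let $z_0=(0,1)$. Given $z_{k-1}$, let $\Pi_k$ be the half-plane of the form $\{w\ge\text{const}\}$ at distance $2L_k$ from $z_{k-1}$. Let $z_k'$ be its point nearest to $z_{k-1}$, and let $z_k=(w_k,p_k)$ be the midpoint of $[z_{k-1},z_k']$. Since $2L_{k+1}\ge L_k$, we have $\Pi_{k+1}\subset\Pi_k$.

Along a geodesic perpendicular to $\partial\Pi_k$, the coordinate $\sinh p$ is proportional to the hyperbolic cosine of the distance to $\partial\Pi_k$. Thus
$$\sinh p_k=\frac{\cosh L_k}{\cosh2L_k}\,\sinh p_{k-1}.$$
Since $\sum L_k^2<\infty$, the sequence $\{p_k\}$ decreases to some $p_\infty>0$. The coordinate $w$ increases along the polygon, and $L_k\le(p_{k-1}-p_k)+(w_k-w_{k-1})\cosh1$. Summing gives
$$d(o,\Pi_k)\ge w_k\ge(kL_k-1)/2.\tag{23}$$

*The slopes.* Let $\bar\lambda=\sup_n\lambda_n$. Choose $\varepsilon_0\in\left]0,1\right]$ such that $\bar\lambda\varepsilon_0\le L_1$ and $a/3\le\psi(a)\le2a/3$ for $0\le a\le\bar\lambda\varepsilon_0$. Starting from $N_0=1$, we choose $N_k>N_{k-1}$ and $\varepsilon_k\in[\varepsilon_{k-1}/8,\varepsilon_{k-1}/2]$ with
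$$\sum_{n=N_{k-1}}^{N_k-1}\psi(\lambda_n\varepsilon_k)=L_k.\tag{24}$$
To do so, take the least $N_k$ for which the sum, computed with $\varepsilon_{k-1}/2$ in place of $\varepsilon_k$, is at least $L_k$. Each term is at most $2^{-k}L_1\le L_k$, so this sum is at most $2L_k$. The sum computed with $\varepsilon_{k-1}/8$ is then at most $L_k$, and continuity gives $\varepsilon_k$.

*The function.* Put $f_k=\varepsilon_kd(\cdot,\Pi_k)+\alpha_k$, where $\alpha_1=0$ and
$$\alpha_{k+1}=\alpha_k+\varepsilon_kL_k-2\varepsilon_{k+1}L_{k+1}\ge\alpha_k.$$
Then $f_k(z_k)=f_{k+1}(z_k)$, and $f_k$ decreases at the constant rate $\varepsilon_k$ along $[z_{k-1},z_k']$. We claim that $f=\sup_jf_j$ equals $f_k$ on $[z_{k-1},z_k]$.

If $j>k$ and $z\in[z_{k-1},z_k]$, then, since $f_j$ is $\varepsilon_j$-Lipschitz and the slopes decrease,
$$f_j(z)\le f_j(z_{j-1})+\varepsilon_kd(z,z_k)+\sum_{k<i<j}\varepsilon_iL_i=f_k(z).$$
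If $j<k$, induction on $k$ gives $f_j(z_{k-1})\le f_{k-1}(z_{k-1})=f_k(z_{k-1})$. Also $f_j(z_k')=\alpha_j\le\alpha_k=f_k(z_k')$. Convexity of $f_j$ gives $f_j\le f_k$ on $[z_{k-1},z_k']$, and the claim follows.

Thus $f$ is finite, nonnegative, convex, 1-Lipschitz and invariant under $(w,p)\mapsto(w,-p)$. By Lemma 3.3 and (24), the orbit of $x_1=z_0$ follows the polygon, with $x_{N_k}=z_k$. Its mirror image $\{y_n\}$ is also an orbit, and $\lim_nd(x_n,y_n)=2p_\infty>0$. These orbits are unbounded, so $f$ has no minimizer by (10). Lemma 3.4(iii) gives $s(f)=0$.

Finally, let $j$ be large and $k=\lfloor j/3\rfloor$, so that $e^{-j}\le8^{-k}\varepsilon_0\le\varepsilon_k$. If $f(v)\le\inf f+e^{-j}$, then $f_k(v)\le f_k(z_k)+\varepsilon_k$, and hence $d(v,\Pi_k)\le L_k+1$. By (23),
$$d(o,v)\ge\tfrac32\beta_{4k}-L_1-2\ge\beta_j$$
for large $j$. This proves $r_j(f)\ge\beta_j$. □

For the iterates of a single resolvent, these results take the following form.

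**Corollary 4.6.** *Let $R=R_1$. If $f$ is bounded below, put $m(r)=\inf\{f(v):d(o,v)\le r\}-\inf f$.*

(i) *If $s(f)>0$, then for each $x\in X$ the distance from $R^nx$ to any ray ending at $\xi_f$ tends to zero, and $d(x,R^nx)/n\to\psi(s(f))$.*

(ii) *We have $d(R^nx,R^ny)\to0$ for all $x,y\in X$ if $s(f)=0$ and $f$ is unbounded below. The same holds if $f$ is bounded below and $m(r)\ge\exp(-Kr^2\log r)$ for some $K>0$ and all large $r$.*

(iii) *In (ii), the bound $m(r)\ge\exp(-r^2\log^2r)$ is not sufficient, even for $X=\mathbb H^2$.*

*Proof.* Part (i) follows from Theorem 4.3, and the first case of (ii) from Theorem 4.4. In the second case, $s(f)=0$ by Lemma 3.4(iii), and $r_j=r_j(f)\to\infty$ because $f$ has no minimizer. The hypothesis gives $j\le K(r_j+1)^2\log(r_j+1)$ for large $j$. So $r_j^2$ is at least a constant multiple of $j/\log j$, and (17) holds.

For (iii), apply Theorem 4.5 with $\beta_j^2=j/(\log j)^{3/2}$ for large $j$. If $r$ is large and $j=\lfloor r^2\log^2r\rfloor$, then $r_j(f)\ge\beta_j>r$, and therefore $m(r)\ge e^{-j}$. □

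**Remark 4.7.** None of the following hypotheses of Theorem 4.4 can be dropped.

- *Negative curvature.* On $\mathbb R^2$, the function $f(\alpha,\beta)=e^{-\alpha}$ satisfies $s(f)=0$ and (17), but every orbit keeps its second coordinate.
- *The condition $s(f)=0$.* On $\mathbb R$, the resolvents of $f(x)=-x$ are translations.
- *Bounded step sizes.* Let $f\colon\mathbb R\to\mathbb R$ be continuous, with slope $-1$ on $\left]-\infty,3\right]$ and slope $-1/k$ on $[3k,3k+3]$ for $k\ge1$. Then $s(f)=0$ and $\inf f=-\infty$. For $\lambda_n=(n+1)\varphi'(3)$, both $x_n=3n+1$ and $y_n=3n+2$ are orbits.

**Remark 4.8.** Lemma 4.2 and Theorems 4.3–4.5 also hold for the classical resolvent $J_\lambda$ on complete CAT(−1) spaces, with $\varphi(t)=t^2$, $\psi(a)=a/2$ and $\chi=1/2$. Indeed, the proof of Lemma 3.1 applies with $\varphi'(t)/\sinh t$ in place of $1+\cosh^{-2}t$. The mapping $J_\lambda$ is nonexpansive [3], and (11) is trivial because $\chi$ is constant. The remaining arguments are unchanged.

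## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel, 2008.

[2] M. Bačák, *The proximal point algorithm in metric spaces*, Israel J. Math. **194** (2013), 689–701.

[3] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[4] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer-Verlag, Berlin, 1999.

[5] P.-E. Caprace and A. Lytchak, *At infinity of finite-dimensional CAT(0) spaces*, Math. Ann. **346** (2010), 1–21.

[6] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, Cambridge, 1952.

[8] H. Hirai and K. Sakabe, *Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems*, Proc. FOCS 2024, 2387–2402; arXiv:2404.09746.

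[9] T. Kajimura and Y. Kimura, *Resolvents of convex functions in complete geodesic spaces with negative curvature*, J. Fixed Point Theory Appl. **21** (2019).

[10] T. Kajimura and Y. Kimura, *The proximal point algorithm in complete geodesic spaces with negative curvature*, Adv. Theory Nonlinear Anal. Appl. **3** (2019), 192–200.

[11] A. Karlsson and G. A. Margulis, *A multiplicative ergodic theorem and nonpositively curved spaces*, Comm. Math. Phys. **208** (1999), 107–123.

[12] N. Monod, *Superrigidity for irreducible lattices and geometric splitting*, J. Amer. Math. Soc. **19** (2006), 781–814.

[13] R. H. Nochetto, G. Savaré and C. Verdi, *A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations*, Comm. Pure Appl. Math. **53** (2000), 525–589.

[14] S. Ohta, *Discrete-time gradient flows for unbounded convex functions on Gromov hyperbolic spaces*, arXiv:2503.19652.

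[15] E. K. Ryu, *Cosmic divergence, weak cosmic convergence, and fixed points at infinity*, arXiv:1709.02838.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. **27** (2017), 1283–1313.
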